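\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Nm}{Nm}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}

\begin{document}

\title[Conditional factor models and latent classes]{A note on conditional factor models and latent classes for random vectors with analytic densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The correlation matrix of a mixture of $r+1$ product laws has $r$ common factors, but a correlation matrix with $r$ common factors need not come from such a mixture. We prove a converse by localising the correlation matrix. Consider an $n$-dimensional random vector with a positive real analytic density on a product of intervals. If $n>r(r+1)(r+5)/3$ and two explicit non-degeneracy conditions hold, then the vector is a mixture of $r+1$ product laws if and only if its conditional correlation matrix has $r$ common factors on every quantile set. For $r=1$ and unbounded margins, both conditions can be dropped, provided that at least five margins take part in the dependence. Two examples treat the classical linear factor model and show that the last statement fails for bounded margins.
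\end{abstract}

\maketitle

\section{Introduction}

Factor analysis goes back to \cite{Spe1904}, who explained a table of correlations by a single unobserved quantity. Latent class analysis explains dependence differently: the population consists of finitely many unobserved types, and the observed variables are independent within each type, see \cite{LazHen1968}. As noted in \cite{Gib1959}, $r+1$ types produce the same kind of correlation matrix as $r$ factors. The correlation matrix therefore cannot tell whether a hidden variable is categorical or continuous, and many other tools have been applied to latent structures. They include taxometric methods, likelihood comparisons, tensor decompositions, and rank constraints on Hessians, see \cite{Mee1995,LubNea2006,AllMatRho2009,AnaHsuKak2012,Li2026}. Two papers are particularly close to our topic. \cite{HalMar2010} use conditional covariances to choose between a given factor model and a given latent class model. \cite{AllRhoStuZwi2015} characterise mixtures of two discrete product laws by rank and supermodularity conditions on the whole probability table.

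A new approach to the case of no factors was found by \cite{JawJelPit2024}. Under mild regularity assumptions, they proved that a random vector has independent margins exactly when its conditional correlation matrix is the identity on every quantile set; see \cite{Pac2024} for the related estimators. Thus, linear correlation can certify independence once it is localised.

In this note we ask whether it can also certify independence \emph{given a hidden variable}. It has long been known that selecting a population on observed scores may create additional factors, see \cite{Thu1945}. With $r+1$ latent classes, however, $r$ factors suffice however the ranges of the margins are restricted. We show that this property characterises latent classes. All our results concern positive real analytic densities, and no latent model is assumed in advance. Theorem~\ref{th:main} states that, in sufficiently high dimension and under two non-degeneracy conditions, $r$ factors suffice on every quantile set if and only if the law is a mixture of $r+1$ product laws. If the second condition is dropped, the density still has finite rank in the sense of Theorem~\ref{th:rank}. For one factor and unbounded margins, Theorem~\ref{th:one} removes both conditions and only requires that five margins take part in the dependence. We have not found such a converse in the literature for any $r\geq 1$.

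The criterion uses nothing beyond ordinary factor analysis of trimmed populations, and it needs no moments. Sometimes a single quantile set is enough. In the linear factor model with normal errors, sufficiently many variables and generic loadings, almost every quantile set separates factors with $r+1$ values from all other factor distributions, see Example~\ref{ex:1}. These are statements about distributions; we do not study the corresponding tests.

The plan is the following. Section~\ref{S:prel} contains the definitions and two elementary formulas. In Section~\ref{S:main} we prove Theorem~\ref{th:main} and then the two results with weaker assumptions. Section~\ref{S:examp} presents the examples.

\section{Preliminaries}\label{S:prel}

Let $X=(X_1,\ldots,X_n)$ be a random vector with density $f$. Throughout, we assume that $f$ is positive and real analytic on a product $D=D_1\times\cdots\times D_n$ of open intervals and vanishes outside $D$. This holds, for instance, for any random vector observed with independent normal errors. We write $[n]:=\{1,\ldots,n\}$, $x_S:=(x_i)_{i\in S}$, and $\partial_i:=\partial/\partial x_i$.

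Let $Q_i$ be the quantile function of $X_i$. As in \cite{JawJelPit2024}, \emph{quantile splits} $0<p_i<q_i<1$ define the \emph{quantile set}
\[
A:=\bigcap_{i=1}^n\{Q_i(p_i)\leq X_i\leq Q_i(q_i)\}.
\]
These are exactly the events that $X$ lies in a non-degenerate compact box in $D$. We denote the conditional covariance given $A$ by $\Cov_A$, and the conditional correlation matrix of $X$ by $\Sigma_A$. Fix an integer $r\geq1$. We say that $X$ has a \emph{conditional $r$-factor structure} if, for every quantile set $A$,
\begin{equation}\label{eq:factor}
\Sigma_A=\Lambda_A\Lambda_A^{\top}+\Psi_A,
\end{equation}
where $\Lambda_A\in\bR^{n\times r}$ and $\Psi_A$ is diagonal and non-negative. No relation between the matrices belonging to different sets is required. We say that $X$ is a \emph{mixture of $m$ product laws} if $f(x)=\sum_{\nu=1}^m w_\nu\prod_{i=1}^n f_{\nu i}(x_i)$ for some weights $w_\nu\geq0$ and probability densities $f_{\nu i}$.

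Let $\ell:=\log f$ and $\gamma_{ij}:=\partial_i\partial_j\ell$ for $i\neq j$. This is the local dependence function of \cite{HolWan1987}, see also \cite{Jon1996}. The letters $B$ and $C$ always denote $r$-element subsets of $[n]$. Set
\[
d:=r(r+1)(r+5)/6,
\]
which is the number of monomials of degree two or three in $r$ variables. Our non-degeneracy conditions are the following.
\begin{itemize}
\item[(A1)] For any disjoint $B$ and $C$, the function $\det(\gamma_{ij})_{i\in B,j\in C}$ is not identically zero.
\item[(A2)] For any $d$-element set $I\subset[n]$, there is a point of $D$ at which the vectors
\[
\big(\gamma_{ij}^3,\ 3\gamma_{ij}^2\,\partial_i\ell-2\gamma_{ij}\,\partial_i\gamma_{ij}\big)_{j\notin I}\in\bR^{2(n-d)},\qquad i\in I,
\]
are linearly independent.
\end{itemize}
Both conditions only ask that certain determinants be non-zero somewhere. By analyticity, these determinants are then non-zero on a common dense open set.

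Next, we record two formulas. Write $S_0:=S\cup\{0\}$ for $S\subset[n]$. If a matrix $N$ has rank at most $r+1$ and its block $N[B_0,C_0]$ is invertible, then the rows indexed by $B_0$ form a basis of its row space, and
\begin{equation}\label{eq:completion}
N_{ab}=N[a,C_0]\,N[B_0,C_0]^{-1}N[B_0,b].
\end{equation}
We call the entries $N_{ii}$ with $i\neq0$ \emph{hidden}, and all other entries \emph{observed}. Suppose that $N$ is indexed by $T_0$, where $|T|\geq 2r+1$, and that $N[B_0,C_0]$ is invertible for all disjoint $B,C\subset T$. Taking $B$ and $C$ which avoid $i$ in \eqref{eq:completion}, we see that the observed entries determine the hidden ones. This is the identification argument of \cite{AndRub1956}.

Finally, let $\pi$ be a positive analytic function of one variable and let $u:=\pi'/\pi$. The functions $Y_m:=\pi^{(m)}/\pi$ satisfy $Y_0=1$ and $Y_{m+1}=Y_m'+uY_m$. Put
\begin{align*}
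\sigma_h&:=\frac{1}{2h\,\pi(x)}\int_{-h}^h\pi(x+\xi)\,d\xi=1+\frac{h^2}{6}Y_2+\frac{h^4}{120}Y_4+\cdots,\\
\tau_h&:=\frac{3}{2h^3\pi(x)}\int_{-h}^h\xi\,\pi(x+\xi)\,d\xi=Y_1+\frac{h^2}{10}Y_3+\frac{h^4}{280}Y_5+\cdots.
\end{align*}
The mean of $\pi$ truncated to $[x-h,x+h]$ equals $x+h^2\tau_h/(3\sigma_h)$. Dividing the two series gives
\begin{equation}\label{eq:series}
\frac{\tau_h}{\sigma_h}=u+h^2\Big(\frac{u''}{10}-\frac{U}{15}\Big)+h^4\Big(\frac{u''''}{280}+\frac{2V-3U''}{630}\Big)+\cdots,
\end{equation}
where
\[
U:=u^3-2uu',\qquad V:=2u^5-8u^3u'+11u(u')^2-3u'u''.
\]
All coefficients are polynomials in $u,u',\ldots$, so \eqref{eq:series} holds as an identity of formal power series when $u$ takes values in a commutative real algebra.

\section{Main result}\label{S:main}

Our main theorem identifies the conditional factor structure with the existence of latent classes.

\begin{theorem}\label{th:main}
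Let $X$ have a positive real analytic density on $D$. Assume that $n>2d$ and that \textup{(A1)} and \textup{(A2)} hold. Then $X$ is a mixture of $r+1$ product laws if and only if it has a conditional $r$-factor structure.
\end{theorem}

\begin{proof}
Suppose that $X$ is such a mixture. Given $A$ and the class, the margins are independent. By the law of total covariance, the conditional covariance matrix is the sum of a non-negative diagonal matrix and the covariance matrix of a random vector with at most $r+1$ values. This gives \eqref{eq:factor}, and no further assumption is needed for it.

We prove the converse in six steps. Steps 1--5 use only (A1) and the inequality $n\geq r^2+3r+1$, which follows from $d\geq r^2+r$. Fix $x^\circ\in D$ at which all the assumed determinants are non-zero.

\smallskip\noindent\emph{Step 1. A matrix of local moments.}
Let $\xi$ be uniform on $[-1,1]^n$, and set $\omega_0:=1$ and $\omega_i:=3\xi_i/h_i$. Define the observed entries of a symmetric matrix $N=N(x,h)$, indexed by $[n]_0$, by
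\[
N_{ab}:=\bE\big[\omega_a\omega_b\,f(x_1+h_1\xi_1,\ldots,x_n+h_n\xi_n)\big].
\]
They are even in each $h_i$ and extend analytically to $h_i=0$. By Taylor's formula, at $h_k=0$ the observed entries satisfy
\begin{equation}\label{eq:taylor}
N_{ka}=\partial_kN_{0a},\qquad \partial_k^2N_{ab}=3\,\partial_{h_k}^2N_{ab},\qquad a,b\neq k.
\end{equation}
If $A$ corresponds to the box with centre $x$ and half-widths $h_i>0$, then
\[
N_{ij}-N_{0i}N_{0j}/N_{00}=9N_{00}\,h_i^{-2}h_j^{-2}\Cov_A[X_i,X_j],\qquad i\neq j.
\]
At $h=0$ the left-hand side equals $f\gamma_{ij}$. Hence, by (A1), the blocks $N[B_0,C_0]$ with disjoint $B$ and $C$ are invertible near $(x^\circ,0)$. Whenever all $h_i\neq0$, \eqref{eq:factor} provides hidden entries for which $N$ is positive semidefinite of rank at most $r+1$. By \eqref{eq:completion}, these entries extend analytically to a neighbourhood of $(x^\circ,0)$. By continuity,
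\begin{equation}\label{eq:psd}
N\text{ is analytic, positive semidefinite, and of rank $r+1$ near }(x^\circ,0).
\end{equation}
Unless stated otherwise, we work in a small box around this point.

\smallskip\noindent\emph{Step 2. Most linear relations between the columns are local.}
Fix $k\in[n]$ and let $M$ be $N$ without its $k$th row and column. Its rank is $r+1$. On $\{h_k=0\}$, put
\[
\Delta:=\partial_k^2M-3\,\partial_{h_k}^2M.
\]
By \eqref{eq:taylor}, $\Delta$ is diagonal and $\Delta_{00}=0$. We show that it has at most $r$ non-zero entries.

Since the rank of $M$ is constant, every $v\in\ker M$ extends to a smooth field of kernel vectors. Differentiating $Mv=0$ with respect to any parameter gives $M'v=-Mv'$ and
\[
v^\top M''v=2\,(v')^\top Mv'=2\,(M'v)^\top M^+(M'v),
\]
where $M^+$ is the pseudo-inverse. As $\partial_{h_k}M=0$ at $h_k=0$, we obtain
\begin{equation}\label{eq:delta}
v^\top\Delta v=2\,\big((\partial_kM)v\big)^\top M^+\big((\partial_kM)v\big),\qquad v\in\ker M.
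\end{equation}
The vector $(\partial_kM)v$ lies in the range of $M$. Its zeroth coordinate is $\sum_{a\neq k}N_{ka}v_a$, which vanishes because row $k$ of $N$ is a combination of the other rows. These vectors therefore lie in a space of dimension $r$, and the form $\Delta$ has rank at most $r$ on $\ker M$. The same is true on the span of $\ker M$ and the zeroth coordinate vector, which has codimension $r$. Restriction to such a subspace lowers the rank of a form by at most $2r$, so $\Delta$ has at most $3r$ non-zero entries. Since $n-1\geq4r$, it vanishes on some $B$ not containing $k$. The coordinates outside $B_0$ parametrise $\ker M$ freely. Thus, the number of non-zero entries of $\Delta$ equals its rank on $\ker M$, and is at most $r$.

By analyticity, the set $E_k:=\{j:\Delta_{jj}\not\equiv0\}$ also has at most $r$ elements. Let
\[
K:=\{1,\ldots,r\},\qquad R:=[n]\setminus\Big(K\cup\bigcup_{k\in K}E_k\Big),\qquad\text{so that}\quad |R|\geq n-r-r^2\geq2r+1.
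\]
Take $B\subset R$ and $j\in R\setminus B$, put $J:=B\cup\{j\}$, and set $h_l=0$ for $l\notin J$. There is a unique $v\in\ker N$ supported on $J_0$ with $v_j=1$. It is analytic and satisfies
\begin{equation}\label{eq:relation}
N_{0j}+\sum_{a\in B_0}v_aN_{0a}=0.
\end{equation}
We claim that \emph{$v$ depends only on $(x_J,h_J)$}. For $k\in K$, the corresponding matrix $\Delta$ annihilates $v$. Since $M^+$ is positive definite on the range of $M$, \eqref{eq:delta} gives $(\partial_kM)v=0$, i.e. $M\partial_kv=0$. The vector $\partial_kv$ is supported on $B_0$, so it is zero. Now take any $l\notin J$. Differentiating \eqref{eq:relation} in $x_l$ and using \eqref{eq:taylor} and $Nv=0$, we get $\sum_{a\in B_0}N_{0a}\partial_lv_a=0$. Differentiating this in $x_k$, $k\in K$, we get $\sum_{a\in B_0}N_{ka}\partial_lv_a=0$. As $N[K_0,B_0]$ is invertible, $\partial_lv=0$.

\smallskip\noindent\emph{Step 3. An exponential form of the density.}
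For $h=0$, let $\Pi(x)$ be the set of $s\in\bR^R$ such that $(1,s)$ lies in the range of $N[R_0,R_0]$. This is an $r$-dimensional affine space containing $(\partial_i\ell)_{i\in R}$. It projects bijectively onto $\bR^B$ for each $B\subset R$. For $J=B\cup\{j\}$, its projection onto $\bR^J$ is the hyperplane $v_0+\sum_{i\in J}v_is_i=0$, which depends on $x_J$ only. Consequently, $\Pi$ depends on $x_R$ only, and its projection onto the coordinates $R\setminus\{i\}$ does not depend on $x_i$.

Parametrise $\Pi(x^\circ)$ affinely by $\theta\in\bR^r$. If only $x_i$ is moved, we may keep the parametrisation of the other coordinates. The $i$th coordinate then becomes a function $u_i(x_i;\theta)$, affine in $\theta$ and analytic in $x_i$. We have
\begin{equation}\label{eq:plane}
\Pi(x)=\big\{(u_i(x_i;\theta))_{i\in R}:\theta\in\bR^r\big\}.
\end{equation}
Indeed, suppose first that $x_R$ and $x_R^\circ$ differ in at most $r+1$ places, and choose $B\subset R$ on which they agree. Move the coordinates one at a time. Moving $x_i$ changes only $s_i$, and the relation between $s_i$ and $s_B$ depends only on $(x_B^\circ,x_i)$, so $s_i$ becomes $u_i(x_i;\theta)$. For a general $x$, the projection of $\Pi(x)$ onto any $\bR^J$ is the same as for a point of this special type. This proves \eqref{eq:plane}.

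Write $u_i=\alpha_i'(x_i)+t_i'(x_i)\cdot\theta$, where $\alpha_i$ and the $\bR^r$-valued function $t_i$ vanish at $x_i^\circ$. Any $r$ of the vectors $t_i'$ are linearly independent. Put
\[
z:=\sum_{i\in R}t_i(x_i),\qquad y:=x_{[n]\setminus R}.
\]
By \eqref{eq:plane}, $\partial_i\ell=\alpha_i'+t_i'\cdot\eta$ for all $i\in R$ and some $\eta=\eta(x)$. Hence $\ell-\sum_{i\in R}\alpha_i$ is locally constant on the fibres of the submersion $x\mapsto(z,y)$. We conclude that
\[
f(x)=\exp\Big(\sum_{i\in R}\alpha_i(x_i)\Big)\Phi(z,y),\qquad \eta=\nabla_z\log\Phi,
\]
for a positive analytic function $\Phi$ on a box around $(0,y^\circ)$.

\smallskip\noindent\emph{Step 4. A finite-dimensional algebra.}
The polynomials $P\in\bR[\theta]$ with $P(\nabla_z)\Phi\equiv0$ form an ideal. Let $\cA$ be the quotient algebra, and let $W\subset\cA$ be the image of the polynomials of degree at most one. Define linear functionals on $\cA$ by
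\[
\varphi_x(P):=\exp\Big(\sum_{i\in R}\alpha_i(x_i)\Big)\big(P(\nabla_z)\Phi\big)(z,y).
\]
Then $f(x)=\varphi_x(1)$, and $\partial_i\varphi_x(P)=\varphi_x(u_iP)$ for $i\in R$. If at most $r+1$ coordinates from $R$ are frozen and all others vary, $(z,y)$ still covers an open set. Hence, by analyticity,
\begin{equation}\label{eq:separate}
\text{the functionals $\varphi_x$ obtained in this way separate the points of $\cA$.}
\end{equation}
Set $u_0:=1$. The matrix $(\varphi_x(u_au_b))_{a,b\in R_0}$ has rank at most $\dim W\leq r+1$, and it has the same observed entries as $N[R_0,R_0]$ at $h=0$. By \eqref{eq:completion} the two matrices coincide. Therefore,
\begin{equation}\label{eq:inner}
\dim W=r+1,\quad\text{and}\quad (P,\tilde P)\mapsto\varphi_x(P\tilde P)\text{ is an inner product on }W.
\end{equation}

Now we use \eqref{eq:relation} with $h_j=h$ and all other half-widths equal to zero. Let $\sigma_h$ and $\tau_h$ be the formal series from Section~\ref{S:prel} for $u=u_j$. In terms of Taylor series in $h$, we have $N_{0j}=\varphi_x(\tau_h)$ and $N_{0a}=\varphi_x(u_a\sigma_h)$ for $a\in B_0$. So $\varphi_x$ annihilates every coefficient of $\tau_h+\sigma_h\sum_{a\in B_0}v_au_a$. By Step 2 these coefficients depend on $x_J$ only, and by \eqref{eq:separate} they vanish in $\cA$. Thus, for every $j\in R$,
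\begin{equation}\label{eq:mean}
\text{all coefficients of }\tau_h/\sigma_h\text{ belong to }W.
\end{equation}
In particular, \eqref{eq:series} gives
\begin{equation}\label{eq:cubic}
u_j^3-2u_ju_j'\in W,\qquad j\in R.
\end{equation}
Take $u_i(x_i^\circ;\cdot)$, $i\in B$, as affine coordinates on $\bR^r$. By \eqref{eq:cubic}, the cube of each coordinate equals in $\cA$ a polynomial of degree at most two. By induction on the degree, $\cA$ is spanned by the monomials with all exponents at most two. Hence $\dim\cA\leq3^r$.

We may now define $\pi_i(x_i):=\exp(\alpha_i(x_i)+t_i(x_i)\cdot\theta)\in\cA$. With $\psi_y(P):=(P(\nabla_z)\Phi)(0,y)$, Taylor's formula in $z$ gives $\varphi_x(P)=\psi_y(P\prod_{i\in R}\pi_i(x_i))$, and so
\begin{equation}\label{eq:representation}
f(x)=\psi_y\Big(\prod_{i\in R}\pi_i(x_i)\Big).
\end{equation}
This identity extends to all of $D$. To see this, fix $j\in R$. By \eqref{eq:separate}, the functionals $\varphi_x$ with $x_j=x_j^\circ$ span the dual of $\cA$. Each of them maps $\pi_j(\cdot)$ to a section of $f$ in the $j$th direction. Almost every section is integrable, so we can choose a basis of such functionals whose sections are integrable. It follows that $\pi_j$ extends to an \emph{integrable} analytic function on $D_j$. Similarly, the products $\prod_{i\in R}\pi_i(x_i)$ span $\cA$, because the elements $e^{z\cdot\theta}$ do. The coordinates of $\psi_y$ are thus combinations of sections $f(x_R,\cdot)$, and they extend analytically as well.

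\smallskip\noindent\emph{Step 5. If $\cA=W$, then $X$ is a mixture of $r+1$ product laws.}
We begin with a diagonalisation argument familiar from latent class estimation and from moment problems, cf. \cite{And1954} and \cite{CurFia1996}. The multiplication operators on $\cA$ commute and are self-adjoint for the inner product in \eqref{eq:inner}. Hence $\cA$ is isomorphic to the algebra $\bR^{r+1}$. Let $e_0,\ldots,e_r$ be its minimal idempotents and write $\pi_i=\sum_\nu\pi_{\nu i}e_\nu$. By \eqref{eq:representation},
\[
f=\sum_{\nu=0}^rg_\nu\quad\text{on }D,\qquad g_\nu(x):=\psi_y(e_\nu)\prod_{i\in R}\pi_{\nu i}(x_i).
\]
Near $x^\circ$ we have $g_\nu=\varphi_x(e_\nu^2)>0$. There, put $s_{\nu0}:=1$, $s_{\nu i}:=\partial_i\log g_\nu$, and $\tilde N_{ab}:=\sum_\nu g_\nu s_{\nu a}s_{\nu b}$. The matrix $\tilde N$ has rank at most $r+1$ and the same zeroth row as $N(x,0)$. Moreover,
\[
N_{ij}(x,0)-\tilde N_{ij}=\sum_\nu g_\nu\,\partial_i\partial_j\log g_\nu,\qquad i\neq j.
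\]
The right-hand side is zero if $i$ or $j$ belongs to $R$. Applying \eqref{eq:completion} to both matrices, with disjoint $B,C\subset R$, we see that it is zero for $i,j\notin R$ too. For such $i$ and $j$, the functions $\partial_i\partial_j\log g_\nu$ depend on $y$ only, while the vectors $(g_\nu)_\nu$ span $\bR^{r+1}$ as $x_R$ varies. So all mixed derivatives of $\log g_\nu$ vanish. Up to a constant, $g_\nu$ is then the product of its sections through $x^\circ$, first locally and then, by analyticity, on $D$. Thus
\begin{equation}\label{eq:sum}
f=\sum_{\nu=0}^rg_\nu,\qquad g_\nu(x)=\prod_{i=1}^n\pi_{\nu i}(x_i),\qquad x\in D,
\end{equation}
where each $\pi_{\nu i}$ is analytic on $D_i$ and positive at $x_i^\circ$.

It remains to show that the factors are non-negative. Let $x\in D$ differ from $x^\circ$ only in the $i$th coordinate, with $\pi_{\nu i}(x_i)\neq0$ for all $\nu$; such $x_i$ are dense in $D_i$. Put $T:=[n]\setminus\{i\}$. The observed entries of $N(x,0)$ indexed by $T_0$ are $\sum_\nu g_\nu(x)s_{\nu a}s_{\nu b}$, with the same numbers $s_{\nu a}$ as at $x^\circ$. Each square matrix $(s_{\nu a})_{0\leq\nu\leq r,\,a\in B_0}$ is invertible, since the blocks $N[B_0,C_0]$ are invertible at $x^\circ$. So, for disjoint $B,C\subset T$, these blocks are also invertible at $x$. Step 1, applied at $x$ to the indices $T_0$, shows that the unique completion of rank $r+1$ is positive semidefinite. This completion is $(\sum_\nu g_\nu(x)s_{\nu a}s_{\nu b})_{a,b\in T_0}$, whence $g_\nu(x)\geq0$ for all $\nu$. Consequently $\pi_{\nu i}\geq0$ on $D_i$. Since $0\leq g_\nu\leq f$, the factors are integrable and can be normalised.

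\smallskip\noindent\emph{Step 6. Condition \textup{(A2)} implies $\cA=W$.}
As $|R|\geq n-r-r^2>d$, we can choose a $d$-element set $I\subset R$. Put $\lambda_i:=t_i'$, $\zeta_j:=\partial_j\eta$, and $H:=\nabla_z^2\log\Phi$, regarded as functions of $x$. Since $\partial_i\eta=H\lambda_i$ for $i\in R$, we have
\begin{equation}\label{eq:gamma}
\gamma_{ij}=\lambda_i\cdot\zeta_j,\qquad \partial_i\gamma_{ij}=\lambda_i'\cdot\zeta_j+\lambda_i^\top(\partial_jH)\lambda_i,\qquad i\in I,\ j\notin I.
\end{equation}
From now on, evaluate everything at $x^\circ$ and write $\vartheta:=\theta-\eta$, so that $u_i=\partial_i\ell+\lambda_i\cdot\vartheta$. Suppose that the polynomial $\sum_{i\in I}c_i(u_i^3-2u_iu_i')$ has degree at most one. Its cubic and quadratic parts give
\[
\sum_{i\in I}c_i\lambda_i^{\otimes3}=0,\qquad \sum_{i\in I}c_i\big(3\,\partial_i\ell\,(\lambda_i\cdot\vartheta)^2-2(\lambda_i\cdot\vartheta)(\lambda_i'\cdot\vartheta)\big)=0.
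\]
The first identity yields $\sum_ic_i\gamma_{ij}^3=0$ and $\sum_ic_i\gamma_{ij}\lambda_i^\top(\partial_jH)\lambda_i=0$. Setting $\vartheta=\zeta_j$ in the second and using \eqref{eq:gamma}, we then get $\sum_ic_i(3\gamma_{ij}^2\partial_i\ell-2\gamma_{ij}\partial_i\gamma_{ij})=0$ for every $j\notin I$. By (A2), all $c_i$ are zero.

So the $d$ polynomials $u_i^3-2u_iu_i'$, $i\in I$, together with the affine ones, span all polynomials of degree at most three. By \eqref{eq:cubic}, $W$ is closed under multiplication. Since $W$ generates $\cA$, we get $\cA=W$, and Step 5 completes the proof.
\end{proof}

\begin{remark}[Infinitesimal sets are not enough]
Independence follows already from the limit of shrinking quantile sets, i.e. from $\gamma_{ij}\equiv0$. Nothing similar is true for latent classes. In Example~\ref{ex:1}, the functions $\gamma_{ij}$ are the off-diagonal entries of a positive semidefinite matrix of rank $r$, whatever the law of the factors. The classes become visible only through the terms of higher order in \eqref{eq:series}.
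\end{remark}

\begin{remark}[Rank correlations]
Quantile sets and mixtures of product laws are preserved by strictly increasing transformations of the margins. Theorem~\ref{th:main} therefore also holds for the conditional correlations of the ranks, provided that its assumptions are imposed on the copula density.
\end{remark}

\begin{remark}[Some non-degeneracy is necessary]
If $(X_1,X_2)$, $X_3,\ldots,X_n$ are independent, then $X$ has a conditional one-factor structure for any law of $(X_1,X_2)$. Condition (A1) excludes this case. Example~\ref{ex:2} shows that (A2) cannot be omitted either.
\end{remark}

We now weaken the assumptions in two ways. Theorem~\ref{th:rank} says what remains true for every $r$ without (A2). Theorem~\ref{th:one} gives the full equivalence for one factor without (A1) and (A2).

\begin{theorem}\label{th:rank}
Let $X$ have a positive real analytic density on $D$ and a conditional $r$-factor structure. Assume \textup{(A1)} and $n\geq r^2+3r+1$. Then there is a set $R\subset[n]$ with $|R|\geq n-r-r^2$ such that, for every $S\subset R$,
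\[
f(x)=\sum_{\nu=1}^{3^r}a_\nu(x_S)\,b_\nu(x_{[n]\setminus S}),\qquad x\in D,
\]
for some real functions $a_\nu$ and $b_\nu$.
\end{theorem}

\begin{proof}
Steps 1--4 above apply. Expand $\prod_{i\in S}\pi_i(x_i)$ in a basis of $\cA$ and substitute into \eqref{eq:representation}.
\end{proof}

We say that $X_i$ \emph{takes part in the dependence} if it is not independent of the vector $(X_j)_{j\neq i}$.

\begin{theorem}\label{th:one}
Let $X$ have a positive real analytic density on $D$, where every interval $D_i$ is unbounded. Assume that at least five margins take part in the dependence. Then $X$ is a mixture of two product laws if and only if it has a conditional one-factor structure.
\end{theorem}

\begin{proof}
Only sufficiency needs a proof. Margins independent of the rest can be discarded, so we assume that $n\geq5$ and that all margins take part in the dependence.

\smallskip
First, we show that (A1) holds with $r=1$. Join $i$ and $j$ by an edge if $\gamma_{ij}\not\equiv0$. This graph has no isolated vertices, and (A1) says that it is complete. For distinct $i,j,k,l$, \eqref{eq:factor} gives Spearman's tetrad identity
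\begin{equation}\label{eq:tetrad}
\Cov_A[X_i,X_l]\Cov_A[X_j,X_k]=\Cov_A[X_i,X_k]\Cov_A[X_j,X_l].
\end{equation}
Shrinking $A$, we get $\gamma_{il}\gamma_{jk}=\gamma_{ik}\gamma_{jl}$. By analyticity, the ends of any two disjoint edges form a clique. If two such edges exist, take a maximal clique containing them. Suppose that a vertex $i$ lies outside it, and let $il$ be an edge. Every vertex $j\neq l$ of the clique lies on an edge disjoint from $il$, so $i$ is joined to the whole clique. This contradicts maximality, and the graph is complete.

If there are no disjoint edges, the graph is a star, say with centre $1$. We exclude this case. Here $X_2,\ldots,X_n$ are independent given $X_1$. For intervals $I_j$, put $m_j(x):=\bE[X_j\mid X_1=x,\,X_j\in I_j]$, and let $A$ correspond to $[x-h,x+h]\times I_2\times\cdots\times I_n$. In the covariances of distinct margins we may replace $X_j$ by $m_j(X_1)$. Regress $m_j(X_1)$ linearly on $X_1$, given $A$. As $h\to0$, the slope tends to $m_j'(x)$ and the residual is $\frac12m_j''(x)((X_1-x)^2-h^2/3)+O(h^3)$. Two residuals thus have covariance $m_j''m_k''h^4/45+O(h^5)$. In \eqref{eq:tetrad} with $i=1$ the terms without residuals cancel, and in the limit we obtain
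\[
m_j''\,(m_l'm_k''-m_k'm_l'')=0
\]
for all $x$ and all intervals. By analyticity, one of the two factors vanishes identically. If it is the first, then $m_j$ is an affine function of $G(x):=x$ for every $I_j$. If it is the second, choose $I_l$ for which $G:=m_l$ is not constant; this is possible as $\gamma_{1l}\not\equiv0$. Then $m_k$ is an affine function of $G$ for every $I_k$. In both cases, all truncated means of some margin $X_k$, $k\neq1$, are affine in a non-constant function $G(x_1)$. By \eqref{eq:series}, so are $u:=\partial_k\ell$ and $u^3-2u\,\partial_ku$. Writing $u=a(x_k)+b(x_k)G(x_1)$ and comparing the coefficients of $G^3$, we get $b\equiv0$. This contradicts $\gamma_{1k}\not\equiv0$, so (A1) holds.

\smallskip
Second, we apply Steps 1--4 of the proof of Theorem~\ref{th:main}. They give $\dim\cA\in\{2,3\}$, and by Step 5 it is enough to rule out $\dim\cA=3$. In that case, after a shift of $\theta$,
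\[
\cA=\bR[\theta]/(\chi),\qquad \chi(\theta)=\theta^3+c_1\theta+c_0.
\]
For $P\in\cA$, let $\langle P\rangle$ be the coefficient of $\theta^2$ in the basis $1,\theta,\theta^2$. Then $W$ is the kernel of $\langle\cdot\rangle$, and $\langle\theta^3\rangle=0$, $\langle\theta^4\rangle=-c_1$, $\langle\theta^5\rangle=-c_0$. Let $\Nm(P)$ be the determinant of multiplication by $P$.

Fix $j\in R$, write $x$ for $x_j$, and put $\pi:=\pi_j$ and $u=\pi'/\pi=a+b\theta$. Recall that $\pi$ is analytic and integrable on $D_j$, and that $b\neq0$ near $x_j^\circ$. The functions $a$ and $b$ are meromorphic on $D_j$, so local identities between them hold on all of $D_j$. By \eqref{eq:series} and \eqref{eq:mean}, we have $\langle U\rangle=\langle V\rangle=0$.

The equation $\langle U\rangle=0$ reads $3ab^2=2bb'$. Multiplication by $\theta$ has trace zero, so $(\log\Nm\pi)'=3a=2b'/b$. Hence $b^2$ is a constant multiple of $\Nm\pi$, which is a cubic form in the coordinates of $\pi$. It follows that $b$ is analytic on $D_j$ and that $|b|^{2/3}$ is integrable.

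To use $\langle V\rangle=0$, denote $b^{-1}\,d/dx$ by a dot, and put $w:=-b'/(3b^2)$ and $\vartheta:=\theta-2w$. Then
\[
u=b\vartheta,\qquad u'=-b^2(3w\vartheta+2\dot w),\qquad u''=b^3(18w^2-3\dot w)\vartheta+\text{a scalar},
\]
while $\langle\vartheta^2\rangle=1$, $\langle\vartheta^3\rangle=-6w$, $\langle\vartheta^4\rangle=24w^2-c_1$, and $\langle\vartheta^5\rangle=-80w^3+10c_1w-c_0$. Therefore
\[
b^{-5}\langle V\rangle=2\langle\vartheta^5\rangle+24w\langle\vartheta^4\rangle+(16\dot w+99w^2)\langle\vartheta^3\rangle+132w\dot w+9w(18w^2-3\dot w)=9w\dot w-2\chi(2w),
\]
and we arrive at
\begin{equation}\label{eq:ode}
9w\dot w=16w^3+4c_1w+2c_0.
\end{equation}
In particular, $\dot w/w^2\to16/9$ whenever $|w|\to\infty$. At a zero of $b$ of order $\kappa\geq1$ we would have $|w|\to\infty$ and $\dot w/w^2\to3(\kappa+1)/\kappa>3$. So $b$ has no zeros. Changing the signs of $x$ and $\theta$ if necessary, we assume that $D_j$ is unbounded from above and that $b>0$.

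\smallskip
Third, we derive a contradiction from the right tail. Use $t=\int b\,dx$ as a new variable, so that the dot is $d/dt$. Let $t=0$ correspond to $x_j^\circ$, and let $t_+\leq\infty$ correspond to $x=\infty$. With $\rho:=b^{-1/3}$ we have
\[
\dot\rho=w\rho,\qquad dx=\rho^3\,dt,\qquad \pi\,dx=\mathrm{const}\cdot e^{t\theta}\rho\,dt,\qquad \int_0^{t_+}\rho\,dt<\infty,\qquad \int_0^{t_+}\rho^3\,dt=\infty.
\]
So $\rho$ is integrable and unbounded on $[0,t_+)$, which is impossible if its logarithmic derivative $w$ is bounded from above. Once $w$ is large, \eqref{eq:ode} forces it to increase and to blow up in finite time, with $\frac{d}{dt}(1/w)\to-16/9$. Hence $t_+<\infty$ and $(t_+-t)w\to9/16$. For every $\varepsilon>0$ and all small $\delta>0$ this gives
\begin{equation}\label{eq:potter}
s^{-9/16+\varepsilon}\leq\frac{\rho(t_+-\delta s)}{\rho(t_+-\delta)}\leq s^{-9/16-\varepsilon},\qquad 0<s\leq1.
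\end{equation}
In particular $x\rho=(t_+-t)^{-5/4+o(1)}$, so $\int^{t_+}x\rho\,dt=\infty$.

By \eqref{eq:mean}, for short intervals $I$ near $x_j^\circ$,
\begin{equation}\label{eq:global}
\Big\langle\Big(\int_I\pi\,dx\Big)^{-1}\int_Ix\pi\,dx\Big\rangle=0.
\end{equation}
After multiplication by $\Nm(\int_I\pi\,dx)$, the left-hand side is analytic in the endpoints. So \eqref{eq:global} holds for every compact interval $I\subset D_j$ for which the inverse exists. Let the left endpoint correspond to $t_+-\delta$, and send the right endpoint to infinity. Since $\int^{t_+}x\rho\,dt$ diverges, $\int_Ix\pi\,dx$, divided by a suitable scalar, tends to $e^{t_+\theta}$. Also, $\int_I\pi\,dx$ tends to a positive multiple of $e^{t_+\theta}\,\bE[e^{-\delta Z_\delta\theta}]$, where $Z_\delta$ has density proportional to $\rho(t_+-\delta s)$ on $(0,1)$. This limit is invertible for small $\delta$. Thus
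\[
0=\big\langle\bE[e^{-\delta Z_\delta\theta}]^{-1}\big\rangle=\delta^2\big(\bE[Z_\delta]^2-\tfrac12\bE[Z_\delta^2]\big)+O(\delta^3).
\]
By \eqref{eq:potter}, the law of $Z_\delta$ converges as $\delta\to0$ to the law with density $\frac7{16}s^{-9/16}$. Its first two moments are $7/23$ and $7/39$. Since $(7/23)^2\neq7/78$, we have a contradiction, and the proof is complete.
\end{proof}

\begin{remark}
We do not know whether four dependent margins suffice in Theorem~\ref{th:one}, or whether unbounded margins can replace (A2) when $r\geq2$. We also leave open whether analyticity can be relaxed to continuity of the copula density, which is enough for the characterisation of independence in \cite{JawJelPit2024}.
\end{remark}

\section{Examples}\label{S:examp}

Example~\ref{ex:1} verifies (A1) and (A2) for the classical factor model and shows that, in this model, one quantile set is typically enough. Example~\ref{ex:2} shows the limits of our three theorems.

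\begin{example}[The linear factor model with normal errors]\label{ex:1}
Let $n>2d$ and $X=\Lambda\Theta+Z$. Here $\Lambda\in\bR^{n\times r}$ has rows $\lambda_i$, the vector $Z$ is standard normal, and $\Theta$ is independent of $Z$. The law of $\Theta$ is arbitrary, except that it is not concentrated on an affine hyperplane. For all $\Lambda$ outside a Lebesgue null set, which does not depend on this law, we have the following dichotomy.
\begin{itemize}
\item If $\Theta$ takes exactly $r+1$ values, then \eqref{eq:factor} holds for all quantile splits.
\item Otherwise, \eqref{eq:factor} fails for Lebesgue almost all quantile splits.
\end{itemize}
In particular, for normal factors \eqref{eq:factor} fails under almost every trimming, however light.

The first statement is the easy half of Theorem~\ref{th:main}. For the second, assume that any $r$ rows of $\Lambda$ are linearly independent. Then
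\[
f(x)=\mathrm{const}\cdot e^{-|x|^2/2}\,\Phi(\Lambda^\top x),\qquad \Phi(z):=\bE\big[e^{z\cdot\Theta-|\Lambda\Theta|^2/2}\big].
\]
The matrix $H:=\nabla^2\log\Phi$ is positive definite and $\gamma_{ij}=\lambda_i^\top H\lambda_j$, so (A1) holds.

To check (A2), fix $I$. Powers of linear forms span the forms of any given degree. Hence, for almost all $(\Lambda,x)$, the polynomials $(\lambda_i\cdot\theta)^3-3x_i(\lambda_i\cdot\theta)^2$, $i\in I$, are linearly independent, and no non-zero quadratic or cubic form vanishes at all $\lambda_j$, $j\notin I$. Suppose that, at such a point, the vectors in (A2) satisfy a linear relation with coefficients $c_i$. Their first components give $\sum_ic_i\lambda_i^{\otimes3}=0$. We have $\partial_i\ell=-x_i+\lambda_i\cdot\nabla\log\Phi$ and $\partial_i\gamma_{ij}=\nabla^3\log\Phi[\lambda_i,\lambda_i,\lambda_j]$. So, in the second components, the terms cubic in $\lambda_i$ cancel, and we are left with $\sum_ic_ix_i\lambda_i^{\otimes2}=0$. Thus all $c_i$ vanish, and (A2) holds for almost every $\Lambda$.

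Now suppose that \eqref{eq:factor} holds for a set of splits of positive measure. The marginal distribution functions are absolutely continuous, so the corresponding pairs $(x,h)$ also form a set of positive measure. Define the hidden entries of $N$ by \eqref{eq:completion}. The minors of $N$ of order $r+2$ are ratios of analytic functions and vanish on a set of positive measure, hence identically. So $N$ has constant rank $r+1$ near $(x^\circ,0)$. It is positive semidefinite at that point, as $\gamma_{ij}=\lambda_i^\top H\lambda_j$, and therefore also nearby. This is \eqref{eq:psd}, the only consequence of \eqref{eq:factor} used to derive \eqref{eq:sum}.

Varying $x_B$ and $x_C$ in \eqref{eq:sum}, for disjoint $B$ and $C$, we see that the kernel $\Phi(z+\tilde z)$ has rank at most $r+1$. It is the Gram kernel of the functions $\theta\mapsto e^{z\cdot\theta}$ with respect to a measure equivalent to the law of $\Theta$. Its rank is therefore the number of points in the support of $\Theta$, so $\Theta$ takes exactly $r+1$ values.
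\end{example}

\begin{example}[Three classes that look like one factor]\label{ex:2}
Let $n\geq5$, $D=(0,1)^n$, and
\[
f(x)=\mathrm{const}\cdot\big(1+2\cosh(x_1+\cdots+x_n)\big).
\]
This is a mixture of three product laws. In class $\nu\in\{-1,0,1\}$, each margin has density proportional to $e^{\nu x_i}$, and its mean on $[x_i-h_i,x_i+h_i]$ equals
\[
x_i+\nu\,(h_i\coth h_i-1).
\]
On every quantile set the three vectors of class means are collinear. By the law of total covariance, $X$ has a conditional one-factor structure. The function $\log(1+2\cosh s)$ has a positive second derivative, so $\gamma_{ij}>0$ and (A1) holds.

On the other hand, the three exponentials are linearly independent, so $f$ has rank three as a function of $x_S$ and $x_{[n]\setminus S}$ for every non-empty proper subset $S$. In particular, $X$ is not a mixture of two product laws. Hence (A2) cannot be removed from Theorem~\ref{th:main}, the bound $3^r$ in Theorem~\ref{th:rank} is attained for $r=1$, and Theorem~\ref{th:one} is false for bounded margins.
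\end{example}

\end{document}
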